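# Representation of maturity-independent valuations generated by law-invariant risk measures and its application to forward optimized certainty equivalents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all hedged valuations that are generated by law-invariant convex risk measures and do not depend on the valuation horizon. The market is an incomplete Brownian market whose Sharpe ratio is bounded and bounded away from zero. Horizons are measured by the accumulated squared Sharpe ratio, so they are calendar dates when this ratio is deterministic. Prices are taken with their Fatou closure. In this setting, the maturity-independent valuations are exactly those whose penalty is a supremum of penalized mixtures of normalized $L^s$-norms of the pricing kernel, $s\in\mathbb R$. Each of them is an envelope of forward optimized certainty equivalents (forward OCEs).

We also show that OCEs, and utility indifference prices under standard conditions, are maturity independent only for time-monotone forward criteria. Spectral risk measures yield only the linear and subhedging prices, and only the entropic valuations and these two extremes are recursive. Finally, in an ergodic single-factor model, we compute the long-run forward OCE of a cash flow for every time-monotone criterion. It is a good-deal bound with an entropic penalty, and it depends on the criterion through two numbers.

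## 1 Introduction

This paper concerns the valuation of unhedgeable claims whose maturities are not fixed in advance. It classifies the valuations of this kind that law-invariant risk measures can produce. It also shows that the forward OCE of Liang, Sun and Zariphopoulou [14] is their common building block.

The difficulty is easy to describe. An investor chooses a horizon and a criterion for wealth at that horizon. She values a claim by the best level of the criterion that she can reach by hedging. When a longer claim arrives, she must move the horizon and choose a new criterion. In general the value of the first claim then changes, although the claim has not.

Zariphopoulou and Žitković [21] called a valuation without this defect *maturity independent*. They showed by example that standard risk measures can fail to have the property, and they obtained it from exponential forward performance criteria. Chong et al. [4] represented the resulting forward entropic risk measures by BSDEs and studied them at large maturities. The authors of [14] read the OCE of Ben-Tal and Teboulle [1] as the conjugate of an indirect utility. This gave them a maturity-independent OCE for general forward criteria.

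These results are constructions, and they leave the converse question open: which criteria produce maturity-independent valuations? At a single horizon, law-invariant risk measures are described by Kusuoka's theorem [13] and its convex version [6]. We prove a counterpart across horizons.

### 1.1 Main contributions

*The representation theorem*

We allow an arbitrary law-invariant convex risk measure at each horizon, provided that its hedged value is finite. No expected utility form, smoothness or dynamic programming principle is assumed. Theorem 3.1 shows that maturity independence forces the penalty of a pricing kernel $D$ to be

$$\sup_{\mu}\left\{\int_{\mathbb R}\frac1{s-1}\left(\frac{\|D\|_s}{\|M\|_s}-1\right)\mu(ds)-\gamma(\mu)\right\},$$

where $M$ is the minimal martingale density. Conversely, every such penalty occurs. We deduce that spectral risk measures give only the linear and subhedging prices (Corollary 3.3). Apart from these two, the only recursive valuations in the class are entropic (Theorem 3.4).

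*Forward optimized certainty equivalents*

A family of classical OCEs is maturity independent only if its utilities form a time-monotone forward criterion, up to shifts (Theorem 4.1). A corresponding statement holds for indifference prices at a single initial wealth, for Inada utilities on $\mathbb R$ with finite dual value (Corollary 4.2). Thus the forward property, which is assumed in [14, 21], is also necessary here. Moreover, every valuation in Theorem 3.1 is a closed sup–inf envelope of forward OCEs (Theorem 4.3).

*Large maturities*

It is asked in [14] how the ergodic BSDE method extends beyond exponential criteria. We answer this for the long-run value of bounded Lipschitz cash flows under time-monotone criteria in an ergodic single-factor model (Theorem 5.2). In the limit, the mean squared price of unhedgeable risk is capped by a multiple of the mean squared Sharpe ratio of the stock. Bounds of this type are imposed exogenously by Cochrane and Saá-Requejo [5]. Here the multiple is determined by the criterion.

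*Related work and scope*

Time-monotone forward criteria were described through Widder's theorem in [2, 18], starting from the forward property. He, Strub and Zariphopoulou [9] treat rank-dependent forward criteria in complete markets. Theorem 3.4 is related to the results of Kupper and Schachermayer [12] and Cheridito and Kupper [3]. It differs in that a hedged valuation is not law invariant, and our underlying criteria are not assumed to be time consistent.

One idea in our proof comes from Mu, Pomatto, Strack and Tamuz. An independent factor can turn an ordering of Rényi divergences into the Blackwell order [16], and a wide truncated Gaussian is such a catalyst for stochastic dominance [17]. Here the market supplies the catalyst. Our functionals are not additive and our likelihood ratios are unbounded, so their representation theorems do not apply.

Three restrictions should be kept in mind. Law invariance excludes state-dependent criteria, such as general forward criteria with nonzero volatility. When the Sharpe ratio is random, our horizons are stopping times, and we do not classify families indexed by calendar dates. Finally, prices are closed as in (2.2), which has no effect for real-valued utilities.

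Section 2 sets up the model and Section 3 gives the representation. Sections 4 and 5 treat forward OCEs and large maturities, and Section 6 concludes. The proofs are collected in the appendices.

## 2 Background results

### 2.1 The incomplete market and its clock

Let $W=(W^1,W^2)$ be a Brownian motion under $\mathbb P$, with augmented filtration $(\mathcal F_t)$. As in [14], there is a bond with zero interest and one stock, driven by $W^1$, with market price of risk $\theta$. A strategy $\pi$ has gains process $\int_0^\cdot\pi_t(\theta_tdt+dW^1_t)$. The following assumption holds throughout.

**Assumption 2.1.** The process $\theta$ is progressively measurable, and $|\theta|$ lies between two positive constants.

Define the market clock $A_t=\int_0^t\theta_r^2dr$, its inverse $T_a$, and $\mathcal G_a=\mathcal F_{T_a}$. "Horizon $a$" means the bounded stopping time $T_a$. By Lévy's theorem,

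$$B_a=-\int_0^{T_a}\theta\,dW^1,\qquad B^\perp_a=\int_0^{T_a}\theta\,dW^2$$

form a two-dimensional $(\mathcal G_a)$-Brownian motion. The minimal martingale measure $\hat{\mathbb Q}$, with expectation $\hat{\mathbb E}$, has density

$$M_a=e^{B_a-a/2}\quad\text{on }\mathcal G_a.\tag{2.1}$$

On the market clock, gains are the stochastic integrals of the $\hat{\mathbb Q}$-Brownian motion $B_a-a$.

Let $\mathcal X_a$ be the space of values at $T_a$ of bounded gains processes. Let $\mathcal D_a$ be the set of $\mathcal G_a$-measurable probability densities, and put

$$\mathcal M_a=\{D\in\mathcal D_a:\ \mathbb E[DX]=0\text{ for all }X\in\mathcal X_a\}.$$

The space of claims is $L=\bigcup_aL^\infty(\mathcal G_a)=\bigcup_TL^\infty(\mathcal F_T)$.

### 2.2 Law-invariant criteria and their hedged valuations

A *criterion* at horizon $a$ is a map $S_a:L^\infty(\mathcal G_a)\to\mathbb R$ that is concave, nondecreasing, cash invariant and law invariant under $\mathbb P$. Equivalently, $-S_a$ is a law-invariant convex risk measure. Its penalty is

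$$\alpha_a(Z)=\sup_X\{S_a(X)-\mathbb E[ZX]\},\qquad Z\in\mathcal D_a.$$

The criterion is *viable* if $\sup_{X\in\mathcal X_a}S_a(X)<\infty$. We then subtract a constant from $S_a$ so that this supremum is zero, and define the hedged valuation

$$\Pi_a=\operatorname{cl}\ \sup_{X\in\mathcal X_a}S_a(\,\cdot+X).\tag{2.2}$$

Here $\operatorname{cl}$ is the Fatou closure, that is, the smallest weak\* upper semicontinuous majorant on $L^\infty(\mathcal G_a)$. It can be omitted if $S_a$ is continuous from below, because the supremum inherits this property and is then closed [6, Chapter 4].

**Definition 2.2.** A family $(S_a)_{a>0}$ of viable criteria is *maturity independent* if $\Pi_b=\Pi_a$ on $L^\infty(\mathcal G_a)$ whenever $a<b$. It then *generates* a single valuation $\Pi:L\to\mathbb R$.

**Lemma 2.3.** Let $(S_a)$ be viable criteria.

(i) Let $D\in\mathcal M_b$ and let $\sigma\le b$ be a $(\mathcal G_a)$-stopping time. Then $D^\sigma:=\mathbb E[D|\mathcal G_\sigma]M_b/M_\sigma$ belongs to $\mathcal M_b$. It is the conditional expectation of $D$ given $\mathcal G_\sigma$ and $(B_u)_{u\le b}$.

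(ii) We have $\alpha_a\ge\alpha_a(M_a)=0$ on $\mathcal M_a$, and $\Pi_a(P)=\inf_{D\in\mathcal M_a}\{\mathbb E[DP]+\alpha_a(D)\}$.

(iii) The family is maturity independent if and only if

$$\alpha_b(DM_b/M_a)=\alpha_a(D)\qquad\text{for all }a<b,\ D\in\mathcal M_a.\tag{2.3}$$

The conditioning argument in (i) is familiar from mutual fund theorems [19].

## 3 Maturity-independent valuations: a representation theorem

### 3.1 The main result

For $Z\in\mathcal D_a$, put $\|Z\|_s=\mathbb E[Z^s]^{1/s}$ for $s\ne0$ and $\|Z\|_0=\exp\mathbb E[\log Z]$. Define

$$\chi_s(Z)=\frac1{s-1}\left(\frac{\|Z\|_s}{\|M_a\|_s}-1\right)\quad(s\ne1),\qquad \chi_1(Z)=\mathbb E[Z\log Z]-\frac a2.\tag{3.1}$$

On $\mathcal M_a$ these quantities are nonnegative, and $\chi_1$ is the entropy relative to $\hat{\mathbb Q}$.

Let $\mathcal R$ be the set of finite positive measures on $\mathbb R$ with compact support. For $\gamma:\mathcal R\to[0,\infty]$ with $\gamma(0)=0$, set

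$$\beta_\gamma(Z)=\sup_{\mu\in\mathcal R}\left\{\int\chi_s(Z)\,\mu(ds)-\gamma(\mu)\right\}.$$

**Theorem 3.1.** Under Assumption 2.1, a map $\Pi:L\to\mathbb R$ is generated by a maturity-independent family of law-invariant criteria if and only if, for some such $\gamma$,

$$\Pi(P)=\inf_{D\in\mathcal M_a}\{\mathbb E[DP]+\beta_\gamma(D)\},\qquad a>0,\ P\in L^\infty(\mathcal G_a).\tag{3.2}$$

In that case $\gamma$ can be chosen convex, and $\alpha_a=\beta_\gamma$ on $\mathcal M_a$ for every $a$.

The idea of the proof is as follows. A law-invariant penalty is a convex increasing function of the Lorenz curve of the density. By (2.3), it may be evaluated at a very distant horizon. There, the rescaled gap between the Lorenz curves of the density and of $M$ converges to $s\mapsto\chi_s$. This convergence is only local in $s$, so a separate argument is needed to exclude contributions from $s=\pm\infty$.

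**Remark 3.2.** The class contains the good-deal bounds given by the constraint $\|D\|_2\le k\|M_a\|_2$, $k\ge1$. It also contains valuations for which the risk measure never needs updating. For fixed $s<1$, the penalty $(s-1)^{-1}\log\|Z\|_s$ is convex and additive over independent products. After normalization it satisfies (2.3).

### 3.2 Spectral risk measures

A criterion is *spectral* if $S_a(X)=\int q_X\,dw_a$, where $q_X$ is the quantile function of $X$ and $w_a$ is a concave distortion, possibly with a jump at zero.

**Corollary 3.3.** A maturity-independent family of spectral criteria generates either the linear price $\hat{\mathbb E}[P]$ or the subhedging price $\inf_{D\in\mathcal M_a}\mathbb E[DP]$.

This holds however the distortion is allowed to vary with the horizon.

### 3.3 Recursive valuations

We call $\Pi$ *recursive* if, for every $u>0$, there is a map $\Pi^{(u)}:L\to L^\infty(\mathcal G_u)$ such that $\Pi=\Pi\circ\Pi^{(u)}$ and

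$$\Pi^{(u)}(P+Y)=\Pi^{(u)}(P)+Y,\qquad \Pi^{(u)}(1_EP)=1_E\Pi^{(u)}(P)$$

for all $Y\in L^\infty(\mathcal G_u)$ and $E\in\mathcal G_u$.

**Theorem 3.4.** A valuation of the form (3.2) is recursive if and only if $\beta_\gamma=\tau\chi_1$ on every $\mathcal M_a$ for some $\tau\in[0,\infty]$, with the convention $0\cdot\infty=0$.

The cases $\tau=0$ and $\tau=\infty$ are the subhedging and linear prices. The dynamic forward OCE of [14] carries a deflator as an extra state variable. Within our class, Theorem 3.4 shows that a recursion without extra state is possible only in the entropic case.

## 4 Forward optimized certainty equivalents

### 4.1 Necessity of forward criteria

Let $\mathbb P_s$ have density $e^{sB_a-s^2a/2}$ on $\mathcal G_a$, and write $\mathbb E_s$ for its expectation. For $D\in\mathcal M_a$, define

$$\phi_s(y)=\frac{y^s-1-s(y-1)}{s(s-1)},\qquad I_s(D)=\mathbb E_s[\phi_s(D/M_a)].$$

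Here and below, the values at $s=0,1$ are defined by continuity.

Let $\mathcal W$ be the set of positive measures $\nu$ on $\mathbb R$ with $\int(1+s^2)^{-1}\nu(ds)<\infty$. For $\nu\in\mathcal W$ and $a,z>0$, put

$$\tilde U^\nu(a,z)=\int\frac{z^se^{-s(s-1)a/2}-(1+s(z-1))1_{\{|s|\le2\}}}{s(s-1)}\,\nu(ds),\tag{4.1}$$

and $U^\nu(a,x)=\inf_{z>0}\{\tilde U^\nu(a,z)+xz\}$.

The fields $U^\nu(A_t,x)$ are the time-monotone forward criteria of [2, 18], with Widder measure $\nu$. We allow them to degenerate at $t=0$ and to take the value $-\infty$. For instance, $\nu=\tau\delta_1$ gives the exponential criterion with risk tolerance $\tau$. The normalized forward OCE of [14], at time zero and with unit deflator, has the dual form

$$F^\nu(P)=\inf_{D\in\mathcal M_a}\left\{\mathbb E[DP]+\int I_s(D)\,\nu(ds)\right\},\qquad P\in L^\infty(\mathcal G_a).\tag{4.2}$$

We take (4.2) as its definition.

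**Theorem 4.1.** Let $u_a:\mathbb R\to[-\infty,\infty)$ be concave, nondecreasing and upper semicontinuous, with finite OCE

$$S_a(X)=\sup_{r\in\mathbb R}\{\mathbb E[u_a(X-r)]+r\}.$$

This family is viable and maturity independent if and only if

$$u_a(x)=U^\nu(a,x+d_a)+c_a,\qquad a>0,$$

for some $\nu\in\mathcal W$ and real constants $c_a,d_a$. It then generates $F^\nu$.

**Corollary 4.2.** Let $u_a:\mathbb R\to\mathbb R$ be strictly concave and $C^1$, with $u_a'(-\infty)=\infty$ and $u_a'(\infty)=0$. Assume that the conjugate $\tilde u_a(z)=\sup_x\{u_a(x)-xz\}$ satisfies $\mathbb E[\tilde u_a(yM_a)]<\infty$ for all $y>0$. Fix $x_0\in\mathbb R$, and define the indifference price $p_a(P)$ by

$$\sup_{X\in\mathcal X_a}\mathbb E[u_a(x_0+X+P-p_a(P))]=\sup_{X\in\mathcal X_a}\mathbb E[u_a(x_0+X)].$$

These prices are maturity independent if and only if $u_a(x)/y_a=U^\nu(a,x+d)+c_a$ for some $\nu\in\mathcal W$, $y_a>0$ and $c_a,d\in\mathbb R$.

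### 4.2 Forward OCEs as building blocks

**Theorem 4.3.** Let $\Pi$ be given by (3.2) with $\gamma$ convex. Then, on each $L^\infty(\mathcal G_a)$,

$$\Pi=\operatorname{cl}\ \sup_{\mu\in\mathcal R}\ \inf_c\left\{F^{\nu_{\mu,c}}+\int\phi_{1-s}(c(s))\,\mu(ds)-\gamma(\mu)\right\}.$$

Here $c$ ranges over the positive continuous functions on $\mathbb R$, and $\nu_{\mu,c}(ds)=c(s)^{1-s}\mu(ds)$.

## 5 Stochastic factor model and large maturities

Let $\theta_t=\theta(V_t)$, where

$$dV_t=l(V_t)dt+\rho\,dW^1_t+\bar\rho\,dW^2_t,\qquad 0\le\rho<1,\quad\bar\rho=\sqrt{1-\rho^2}.$$

**Assumption 5.1.** The functions $l$ and $\theta$ are Lipschitz. For some $C_0>0$, the function $\hat l=l-\rho\theta$ satisfies $(\hat l(v)-\hat l(v'))(v-v')\le-C_0|v-v'|^2$.

For a bounded measurable function $q$, let $m_q$ be the probability measure with density proportional to $\exp\big(2\int_0^v(\hat l-\bar\rho q)\big)$. This is the invariant law of $V$ under the martingale measure that gives $W^2$ the price of risk $q(V)$.

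For bounded Lipschitz $g$ and $k>0$, let $\lambda(g,k)$ be the constant in the Markovian solution (see Appendix A) of the ergodic BSDE

$$dY_t=\Big(\lambda-g(V_t)+\theta(V_t)Z^1_t+\frac1{2k}|Z^2_t|^2\Big)dt+Z_t^\top dW_t.\tag{5.1}$$

With $\nu\in\mathcal W$ we associate its atom at $1$ and its gap to the right of $1$:

$$\tau=\nu(\{1\}),\qquad\kappa=\sup\{r\ge0:\ \nu((1,1+r))=0\}\in[0,\infty].$$

**Theorem 5.2.** Let Assumptions 2.1 and 5.1 hold, let $\nu\in\mathcal W$, and let $f$ be bounded and Lipschitz. Then

$$\lim_{T\to\infty}\frac1TF^\nu\Big(\int_0^Tf(V_t)dt\Big)=\inf_q\left\{\int\Big(f+\frac\tau2q^2\Big)dm_q:\ \int q^2dm_q\le\kappa\int\theta^2dm_q\right\}.\tag{5.2}$$

If $\kappa<\infty$, the limit also equals $\sup_{k>\tau}\lambda\big(f-\tfrac12(k-\tau)\kappa\theta^2,\,k\big)$.

The penalty and the constraint in (5.2) are long-run versions of the multiplier and constraint preferences of Hansen and Sargent [8]. Exponential criteria have only the penalty. The measure $\nu=\delta_{1-\kappa}+\delta_{1+\kappa}$, with $0<\kappa<\infty$, has only the constraint. In that case a smooth utility produces a positively homogeneous long-run price.

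## 6 Conclusions

On the market clock, maturity independence reduces a law-invariant penalty to a convex function of the $L^s$-norms of the pricing kernel. Within this class, the OCEs are exactly the time-monotone forward OCEs, and all other members are envelopes of them. The corresponding classification for state-dependent criteria, or for calendar horizons with a random Sharpe ratio, is not addressed here.

## Appendices

## A Results from the literature

**Law-invariant criteria.** On an atomless space, every criterion satisfies $S(X)=\inf_Z\{\mathbb E[ZX]+\alpha(Z)\}$ [10]. Conversely, every proper, convex, $L^1$-lower semicontinuous, law-invariant function on densities that is bounded below is the penalty of a criterion [6, Chapter 4].

For a density $Z$ and $0<p<1$, define the upper Lorenz curve

$$\Gamma_Z(p)=\sup\{\mathbb E[Z\xi]:0\le\xi\le1,\ \mathbb E\xi=p\}=\inf_{k>0}\{kp+\mathbb E(Z-k)^+\}.$$

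The Hardy–Littlewood inequality and integration by parts give

$$\alpha(Z)=\sup_X\Big\{S(X)-\operatorname{ess\,sup}X+\int_{(0,1)}\Gamma_Z\,dq_X\Big\}.$$

Hence, for convex weights $w_i$,

$$\Gamma_Z\le\sum w_i\Gamma_{Z_i}\quad\Longrightarrow\quad\alpha(Z)\le\sum w_i\alpha(Z_i).\tag{A.1}$$

In particular, conditional expectation does not increase $\alpha$.

We use three penalties from [6, Chapter 4], stated before normalization.

- An OCE has penalty $\mathbb E[\tilde u(Z)]$.
- The shortfall criterion $\sup\{r:\mathbb E[u(X-r)]\ge v\}$, for real-valued $u$ and $v$ interior to its range, has penalty $\inf_{y>0}(\mathbb E[\tilde u(yZ)]-v)/y$. It is continuous from below.
- A spectral criterion with distortion $w$ has penalty $0$ if $\Gamma_Z\le w$, and $\infty$ otherwise.

**Widder's theorem** [20]. Every nonnegative classical solution of $w_a+\frac12w_{xx}=0$ on $(0,\infty)\times\mathbb R$ equals $\int e^{sx-s^2a/2}\nu(ds)$ for a positive measure $\nu$.

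**Ergodic BSDEs.** Under Assumption 5.1, for bounded Lipschitz $g$ and $k>0$, there are $\lambda\in\mathbb R$ and $y\in C^2$ such that

$$\tfrac12y''+\hat l\,y'-\frac{\bar\rho^2}{2k}(y')^2+g=\lambda,\qquad|y'|\le\operatorname{Lip}(g)/C_0.\tag{A.2}$$

Then $Y=y(V)$ solves (5.1). This is the one-dimensional case of [7], applied after truncating the quadratic term as in [15]. The gradient bound does not depend on the truncation.

## B Tilts and their Lorenz curves

A *tilt of order $a$* is a random variable $\Lambda$ such that $M_a\Lambda\in\mathcal M_a$ and $\log\Lambda$ is bounded. It is also a tilt of every order $b>a$. The quantities $\chi_s(\Lambda):=\chi_s(M_b\Lambda)$ and $I_s(\Lambda):=I_s(M_b\Lambda)$ do not depend on $b$.

By Lemma 2.3(i), $\mathbb E[\Lambda|B]=1$, so $\mathbb E_s\Lambda=1$. Direct minimization gives

$$\chi_s(\Lambda)=\min_{c>0}\mathbb E_s[c\,\phi_s(\Lambda/c)]=\min_{c>0}\{c^{1-s}I_s(\Lambda)+\phi_{1-s}(c)\}.\tag{B.1}$$

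The minimizer is $c=\|M_a\Lambda\|_s/\|M_a\|_s$, which lies between the bounds of $\Lambda$. It follows that $\chi_s(\Lambda)$ and the minimizer are continuous in $s$. Moreover, $\chi_s(\Lambda)$ is positive unless $\Lambda\equiv1$, is an increasing function of $I_s(\Lambda)$, and is at most $I_s(\Lambda)$.

**Approximation.** Given $D\in\mathcal M_a$, stop the continuous martingale $\hat{\mathbb E}[D/M_a|\mathcal G_u]$ when it leaves $(1/n,n)$. By Lemma 2.3(i), this gives tilts $\Lambda_n$ such that the $M_a\Lambda_n$ are conditional expectations of $D$. They converge to $D$ in $L^1$. Every law-invariant penalty converges along this sequence, by (A.1) and lower semicontinuity. So penalties on $\mathcal M_a$ are determined by their values on tilts, and dual infima may be restricted to tilts.

**Delayed copies.** Let $\Lambda$ have order $a$. Choose a measurable function $h$, with the same bounds as $\Lambda$, such that $(B_a,h(B_a,\zeta))$ has the law of $(B_a,\Lambda)$ for an independent standard normal $\zeta$. We may assume that $\mathbb E\,h(y,\zeta)=1$ for all $y$. For $u>0$ and $E\in\mathcal G_u$, put

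$$\Lambda^{[u]}=h(B_{u+a}-B_u,\ B^\perp_{u+a+1}-B^\perp_{u+a}),\qquad\Lambda^{[u]}_E=1+1_E(\Lambda^{[u]}-1).$$

**Lemma B.1.** If $\Lambda'$ is a tilt of order $u$, then $\Lambda'\Lambda^{[u]}_E$ is a tilt of order $u+a+1$. For $b\ge u+a+1$, the densities $M_b\Lambda^{[u]}$ and $M_b\Lambda$ have the same law. Moreover, $I_s(\Lambda^{[u]}_E)=\mathbb P_s(E)I_s(\Lambda)$.

*Proof.* The difference $\Lambda'\Lambda^{[u]}_E-\Lambda'$ is a bounded stochastic integral of $B^\perp$ over $[u+a,u+a+1]$. It is therefore orthogonal in $L^2(\hat{\mathbb Q})$ to constants and to all gains. The other claims follow because increments are independent and stationary under each $\mathbb P_s$. ∎

Let $n_b$ be the density of $B_b$, and let $p=\mathbb P(B_b>sb)$. Define the rescaled Lorenz gap

$$g_b(\Lambda,s)=\frac{\Gamma_{M_b\Lambda}(p)-\Gamma_{M_b}(p)}{e^{sb-b/2}\,n_b(sb)}\ \ge0.$$

As $s$ ranges over $\mathbb R$, $p$ ranges over $(0,1)$.

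**Lemma B.2.** Let $\Lambda$ be a tilt of order $a$, and let $b\ge2a$. The constants below do not depend on $b$ or $s$.

(i) As $b\to\infty$, $g_b(\Lambda,s)\to\chi_s(\Lambda)$ locally uniformly in $s$.

(ii) If $\Lambda\not\equiv1$, then $g_b(\Lambda,s)\ge e^{-C(1+s^2)}$.

(iii) If $\Lambda=1$ outside $\{|B_u|\le n\}$, where $0<u\le a$, then $g_b(\Lambda,s)\le Ce^{-us^2/2+C|s|}$.

*Proof.* Let $|\log\Lambda|\le K$. Since $\Gamma_{M_b}(p)=\mathbb E[M_b\Lambda1_{\{B_b>sb\}}]$, the numerator of $g_b$ equals

$$\inf_{k>0}\mathbb E\big[(M_b\Lambda-k)^+-(M_b\Lambda-k)1_{\{B_b>sb\}}\big].$$

Substitute $k=c\,e^{sb-b/2}$ and $B_b=sb+x$. This gives

$$g_b(\Lambda,s)=\inf_{c>0}\int e^{-sx-x^2/(2b)}\,\mathbb E[\psi(x,\Lambda,c)\mid B_b=sb+x]\,dx,\tag{B.2}$$

where

$$\psi(x,y,c)=(e^xy-c)^+1_{\{x\le0\}}+(c-e^xy)^+1_{\{x>0\}}.$$

The function $\psi$ is nonincreasing in $c$ for $c\le y$ and nondecreasing for $c\ge y$. So we may restrict to $|\log c|\le K$. Then $\psi\le e^K$, and $\psi$ vanishes for $|x|>2K$. An integration gives

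$$\int e^{-sx}\psi(x,y,c)\,dx=c\,\phi_s(y/c).\tag{B.3}$$

On $\mathcal G_a$, conditioning on $B_b=sb+x$ replaces the law of $B_a$ by $N(sa+ax/b,\ a-a^2/b)$. It leaves the conditional law given $B_a$ unchanged.

(i) The conditioned measure converges to $\mathbb P_s$ in total variation, uniformly in $s$ and $|x|\le2K$. Now apply (B.2), (B.3) and (B.1).

(ii) Choose $R$ such that $\Lambda$ is not a.s. constant on $E=\{|B_a|\le R\}$. On $E$, and for $|x|\le2K$, the density of the conditioned measure times $e^{-sx-x^2/(2b)}$ is at least $e^{-C(1+s^2)}$. By (B.3) with $s=0$,

$$g_b(\Lambda,s)\ge e^{-C(1+s^2)}\min_{|\log c|\le K}\mathbb E[1_E\,c\,\phi_0(\Lambda/c)].$$

The minimum is positive.

(iii) Take $c=1$ in (B.2), and note that $\psi(x,1,1)=0$. The conditional probability of $\{|B_u|\le n\}$ is at most $\exp\big(-((|s|u-n-2K)^+)^2/(2u)\big)$. ∎

## C Proofs

### C.1 Proof of Lemma 2.3

**Part (i).** Let $X$ be bounded and measurable with respect to $\mathcal G_\sigma$ and $(B_u)_{u\le b}$. Under $\hat{\mathbb Q}$, the increments of $B_u-u$ after $\sigma$ form a Brownian motion independent of $\mathcal G_\sigma$. Itô's representation theorem gives $X-\hat{\mathbb E}[X|\mathcal G_\sigma]\in\mathcal X_b$. Hence

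$$\mathbb E[DX]=\mathbb E\big[D\,\hat{\mathbb E}[X|\mathcal G_\sigma]\big]=\mathbb E[D^\sigma X].$$

The second equality holds for every $X\in L^\infty(\mathcal G_b)$. If $X\in\mathcal X_b$, then $\hat{\mathbb E}[X|\mathcal G_\sigma]$ is a stopped gain, so $\mathbb E[D^\sigma X]=0$.

**Part (ii).** Clearly $\alpha_a(M_a)\ge\sup_{\mathcal X_a}S_a$. By Hardy–Littlewood, the supremum defining $\alpha_a(M_a)$ may be restricted to functions $X$ of $M_a$. For these, $X-\hat{\mathbb E}X\in\mathcal X_a$. Thus $\alpha_a(M_a)=\sup_{\mathcal X_a}S_a$ for any criterion, and this is zero after normalization.

Part (i) with $\sigma=0$ shows that $M_a$ minimizes $\alpha_a$ on $\mathcal M_a$. The conjugate of the supremum in (2.2) equals $\alpha_a$ on $\mathcal M_a$ and $\infty$ elsewhere in $L^1$. The Fenchel–Moreau theorem gives the formula for $\Pi_a$.

**Part (iii).** If $D\in\mathcal M_a$, then $DM_b/M_a\in\mathcal M_b$. Together with part (i) for $\sigma=a$, this gives

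$$\Pi_b(P)=\inf_{D\in\mathcal M_a}\{\mathbb E[DP]+\alpha_b(DM_b/M_a)\},\qquad P\in L^\infty(\mathcal G_a).$$

Both sides of (2.3) are convex and lower semicontinuous on the closed convex set $\mathcal M_a$. They therefore agree if and only if their conjugates do. ∎

### C.2 Proof of Theorem 3.1

**Sufficiency.** The map $Z\mapsto\|Z\|_s$ is convex and lower semicontinuous on $\mathcal D_a$ for $s>1$. It is concave and upper semicontinuous for $s<1$. So every $\chi_s$, including the entropy $\chi_1$, is convex and lower semicontinuous.

By Jensen's inequality, $\chi_s$ is minimized at the constant density, so it is bounded below locally uniformly in $s$. By Fatou's lemma, $\beta_\gamma$ is lower semicontinuous. It is also convex, nonnegative and law invariant, with $\beta_\gamma(M_a)=0$. Hence it is the penalty of a viable criterion. Finally, $\chi_s(DM_b/M_a)=\chi_s(D)$ by independence, which gives (2.3).

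**Necessity.** By (2.3), $\beta(\Lambda):=\alpha_b(M_b\Lambda)$ does not depend on the order $b$ of the tilt $\Lambda$. Define

$$\gamma(\mu)=\sup_\Lambda\Big\{\int\chi_s(\Lambda)\mu(ds)-\beta(\Lambda)\Big\},$$

where the supremum is over all tilts. This function is convex and nonnegative, and $\gamma(0)=0$. Clearly $\beta_\gamma\le\beta$ on tilts. By approximation, it remains to prove the reverse inequality on tilts.

If $\beta(\Lambda)=\infty$ for every $\Lambda\not\equiv1$, then $\gamma\equiv0$ and the claim follows from $\chi_s(\Lambda)>0$. Otherwise, fix $\Lambda^*\not\equiv1$ with $\beta(\Lambda^*)<\infty$, and let $C^*$ be its constant in Lemma B.2(ii). Fix a tilt $\Lambda$ and a real number $r<\beta(\Lambda)$.

*Step 1: removing the tails.* Choose $u>2C^*$ and put

$$\Lambda_n=\Lambda^{[u]}_{\{|B_u|\le n\}}.\tag{C.1}$$

These tilts have a common order and converge boundedly to $\Lambda^{[u]}$, and $\beta(\Lambda^{[u]})=\beta(\Lambda)$. By lower semicontinuity, there are $n$ and then $\varepsilon\in(0,1)$ such that $\Lambda'=\varepsilon+(1-\varepsilon)\Lambda_n$ satisfies

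$$\beta(\Lambda')>(1-\varepsilon)r+\varepsilon\beta(\Lambda^*).\tag{C.2}$$

Convexity and Lemma B.1 give $\chi_s(\Lambda')\le(1-\varepsilon)\chi_s(\Lambda)$. By Lemma B.2(ii) and (iii), there is $N$ such that, for all large $b$,

$$g_b(\Lambda',s)\le\varepsilon g_b(\Lambda^*,s)\qquad\text{for }|s|\ge N.\tag{C.3}$$

Put $\delta=\frac\varepsilon2\min_{|s|\le N}\chi_s(\Lambda^*)>0$.

*Step 2: comparison.* Let $\Theta_i$ be finitely many tilts and let $w_i$ be convex weights. We claim that

$$\sum w_i\chi_s(\Theta_i)\ge\chi_s(\Lambda)-\delta\ \text{ on }[-N,N]\quad\Longrightarrow\quad\sum w_i\beta(\Theta_i)>r.\tag{C.4}$$

Indeed, the hypothesis implies that, on $[-N,N]$,

$$\chi_s(\Lambda')\le(1-\varepsilon)\sum w_i\chi_s(\Theta_i)+\varepsilon\chi_s(\Lambda^*)-\delta.$$

By Lemma B.2(i) and (C.3), for large $b$ and *all* $s\in\mathbb R$,

$$g_b(\Lambda',s)\le(1-\varepsilon)\sum w_ig_b(\Theta_i,s)+\varepsilon g_b(\Lambda^*,s).$$

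The weights sum to one, so the Lorenz curves at horizon $b$ satisfy the same inequality. By (A.1),

$$\beta(\Lambda')\le(1-\varepsilon)\sum w_i\beta(\Theta_i)+\varepsilon\beta(\Lambda^*).$$

Now (C.2) proves (C.4).

*Step 3: separation.* For $f\in C[-N,N]$, let

$$\Psi(f)=\inf\Big\{\sum w_i\beta(\Theta_i):\ \sum w_i\chi_\cdot(\Theta_i)\ge f\Big\},$$

with the infimum over finite convex combinations. This function is convex and nonnegative, and it vanishes for $f\le0$. So its conjugate $\Psi^*$ is finite only at positive measures. At those, $\Psi^*\ge\gamma$, because $\Psi(\chi_\cdot(\Theta))\le\beta(\Theta)$ for every tilt $\Theta$.

By (C.4), $\Psi\ge r$ on a neighbourhood of $\chi_\cdot(\Lambda)$. The Fenchel–Moreau theorem gives

$$r\le\Psi^{**}(\chi_\cdot(\Lambda))\le\sup_{\mu\in\mathcal R}\Big\{\int\chi_s(\Lambda)\mu(ds)-\gamma(\mu)\Big\}.$$

Letting $r\uparrow\beta(\Lambda)$ completes the proof. ∎

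We keep the notation $\beta$, and $\Lambda^*$ when it exists, in the next two proofs.

### C.3 Proof of Corollary 3.3

Here $\beta$ takes only the values $0$ and $\infty$. If there is no $\Lambda^*$, the price is linear. Otherwise we show that $\beta\equiv0$. By lower semicontinuity, it suffices to treat the tilts $\Lambda_n$ in (C.1).

A spectral penalty constrains the Lorenz curve pointwise. So it is enough to find one $b$ and, for each $s$, a tilt of order $b$ and penalty zero whose gap at $s$ is at least $g_b(\Lambda_n,s)$. By Lemma B.2, $\Lambda^*$ does this for all large $b$ when $|s|\ge N$, for some $N\ge1$.

Let $|\log\Lambda_n|\le K$. Let $\Theta$ be a function of $B^\perp_b-B^\perp_{b-1}$ with mean one and values $e^{\pm(K+1)}$. Its law does not depend on $b$. Strict convexity in (B.1) gives $\chi_s(\Theta)>\chi_s(\Lambda_n)$ for all $s$. For $|s|\le N$, put

$$E=\{|B_{b-1}-sb|\le R\},\qquad\Theta_s=1+1_E(\Theta-1).$$

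By (B.2),

$$g_b(\Theta_s,s)\ge g_b(\Theta,s)\min_{|x|\le2K+2}\mathbb P(E\mid B_b=sb+x).$$

As $R\to\infty$, the minimum tends to one, uniformly in $b\ge2$ and $|s|\le N$. Also $g_b(\Theta,s)\to\chi_s(\Theta)$ uniformly on $[-N,N]$. So for a fixed large $R$ and all large $b$, we have $g_b(\Theta_s,s)\ge g_b(\Lambda_n,s)$ on $[-N,N]$.

It remains to check that $\beta(\Theta_s)=0$. For $t\in\mathbb R$,

$$\chi_t(\Theta_s)\le\mathbb P_t(E)I_t(\Theta)\le Ce^{C|t|}\,\mathbb P_t(E).$$

For large $b$, we have $\mathbb P_t(E)\le Cb^{-1/2}$ for all $t$, and $\mathbb P_t(E)\le e^{-bt^2/8}$ for $|t|\ge4N$. Hence, for large $b$ and all $t$,

$$\chi_t(\Theta_s)\le e^{-C^*(1+t^2)}\le\chi_t(\Lambda^*).$$

Theorem 3.1 gives $\beta(\Theta_s)\le\beta(\Lambda^*)=0$. ∎

### C.4 Proof of Theorem 3.4

The linear, subhedging and entropic prices are known to be recursive; see [11]. Conversely, let $\Pi$ be recursive. If there is no $\Lambda^*$, then $\tau=\infty$. Otherwise, let $a^*$ be an order of $\Lambda^*$, and let $u>a^*$.

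*Step 1: decomposition of the penalty.* Fix a tilt $\Lambda$, and let $b$ be an order of $\Lambda^{[u]}$. Put

$$\mathcal N=\{P\in L^\infty(\mathcal G_b):\Pi^{(u)}(P)=0\}.$$

This set contains $0$ and is stable under pasting along events of $\mathcal G_u$. Every claim in $L^\infty(\mathcal G_b)$ has the form $Y+P$ with $Y\in L^\infty(\mathcal G_u)$ and $P\in\mathcal N$, and then $\Pi(Y+P)=\Pi(Y)$.

Let $\Lambda'$ be a tilt of order $u$, and let $D=M_u\Lambda'$. Taking conjugates gives

$$\beta(\Lambda'\Lambda^{[u]}_E)=\beta(\Lambda')+\mathbb E\Big[D\operatorname*{ess\,sup}_{P\in\mathcal N}\hat{\mathbb E}[-\Lambda^{[u]}_EP\,|\,\mathcal G_u]\Big].$$

The essential supremum is nonnegative. It vanishes when $E=\emptyset$, as the case $\Lambda'=1$ shows. Let $\xi$ be its value when $E=\Omega$. Then

$$\beta(\Lambda'\Lambda^{[u]}_E)=\beta(\Lambda')+\mathbb E[D1_E\xi],\qquad\mathbb E[M_u\xi]=\beta(\Lambda).\tag{C.5}$$

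*Step 2: if $\beta(\Lambda)<\infty$, then $\xi$ is constant.* Take $\Lambda'=1+\varepsilon(\Lambda^*-1)$ with $\varepsilon\in[0,1]$ rational. All terms in (C.5) are finite. By law invariance, $\mathbb E[D1_E\xi]$ depends only on the law of $(D,1_E)$.

Let $m$ be a conditional median of $\xi$ given $D$. The variable $B^\perp_u-B^\perp_{a^*}$ is independent of $D$. Using it to break ties, choose $E\in\mathcal G_u$ with

$$\mathbb P(E|D)=\tfrac12,\qquad\{\xi>m\}\subset E\subset\{\xi\ge m\}.$$

The pairs $(D,1_E)$ and $(D,1_{E^c})$ have the same law. Therefore

$$\mathbb E[D|\xi-m|]=\mathbb E[D(\xi-m)(1_E-1_{E^c})]=0.$$

So $\xi$ is a function of $D$, say $\xi=f_\varepsilon(B_u+\log\Lambda')$. In particular $\xi=f_0(B_u)$.

Given $\mathcal G_{a^*}$, the variable $B_u$ has a positive density. Hence, for almost every value $z$ of $\Lambda^*$ and all rational $\varepsilon\in[0,1]$,

$$f_0(y)=f_\varepsilon\big(y+\log(1+\varepsilon(z-1))\big)\qquad\text{for a.e. }y.$$

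Taking two distinct values of $z$ shows that $f_0$ has arbitrarily small periods. So $f_0$ is a.e. constant, and $\xi=\beta(\Lambda)$.

Write $\Lambda_1*\Lambda_2=\Lambda_1\Lambda_2^{[u]}$, with $u$ large. By (C.5), $\beta$ is additive under $*$, also when it takes infinite values. By independence, so is

$$\ell_s:=\frac{\log(1+s(s-1)I_s)}{s(s-1)}.$$

For each $s$, the quantities $\ell_s$, $I_s$ and $\chi_s$ are increasing functions of one another, and $\ell_1=\chi_1$.

*Step 3: if $\chi_1(\Lambda_1)<\chi_1(\Lambda_2)$, then $\beta(\Lambda_1)\le\beta(\Lambda_2)$.* We may assume $\beta(\Lambda_2)<\infty$. Fix $\mu\in\mathcal R$. Choose $\delta>0$ such that $\ell_s(\Lambda_1)\le\ell_s(\Lambda_2)$ for $|s-1|\le2\delta$. Choose a $*$-power $\Theta$ of $\Lambda_2$ such that $\ell_s(\Theta)>\ell_s(\Lambda_1)$ on the support of $\mu$.

Let $E=\{|B_u-u|>\delta u\}$ and let $u\to\infty$. By Step 2,

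$$\beta(\Theta^{[u]}_E)=\hat{\mathbb Q}(E)\beta(\Theta)\to0.$$

On the other hand, $\mathbb P_s(E)\to1$ uniformly for $|s-1|\ge2\delta$. By Lemma B.1, for large $u$ we have $\ell_s(\Lambda_2*\Theta^{[u]}_E)\ge\ell_s(\Lambda_1)$ on the whole support of $\mu$. Thus

$$\int\chi_s(\Lambda_1)\mu(ds)-\gamma(\mu)\le\beta(\Lambda_2*\Theta^{[u]}_E)\to\beta(\Lambda_2).$$

Taking the supremum over $\mu$ proves the claim.

*Step 4.* Apply Step 3, in both directions, to $*$-powers of $\Lambda$ and of $\Lambda^*$. Additivity gives $\beta(\Lambda)=\tau\chi_1(\Lambda)$ with $\tau=\beta(\Lambda^*)/\chi_1(\Lambda^*)$. Approximation extends this to $\mathcal M_a$. ∎

### C.5 Proof of Theorem 4.1

Let $\Phi_s(a,z)$ be the integrand in (4.1). It is nonnegative for $|s|>2$, and at least $-C(1+z)$ for $|s|\le2$. For $D\in\mathcal M_a$,

$$\mathbb E[\Phi_s(a,D)]=I_s(D)+\frac{1_{\{|s|>2\}}}{s(s-1)}.\tag{C.6}$$

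**Sufficiency.** By (C.6) and Tonelli's theorem, the OCE is viable and its normalized penalty on $\mathcal M_a$ is $\int I_s\,d\nu$. This penalty satisfies (2.3).

**Necessity.** Viability means $\mathbb E[\tilde u_b(M_b)]<\infty$. For $0<a<b$ and $z>0$, put

$$f_b(a,z)=\mathbb E[\tilde u_b(zM_b/M_a)].$$

This function is convex in $z$. It is finite because $\mathbb E[f_b(a,M_a)]<\infty$. As a Gaussian convolution in $\log z$, it is smooth and solves

$$\partial_af+\tfrac12z^2\partial_{zz}f=0.\tag{C.7}$$

Let $J\subset(0,\infty)$ be a compact interval, let $0<\delta<1$, and let $\zeta$ be the sign of $B^\perp_b-B^\perp_a$. Consider the tilt

$$\Lambda=1+\delta\zeta1_{\{M_a\in J\}}.\tag{C.8}$$

At any horizon $b'\ge b$, its penalty is

$$\mathbb E\Big[1_{\{M_a\in J\}}\Big(\tfrac12f_{b'}(a,(1+\delta)M_a)+\tfrac12f_{b'}(a,(1-\delta)M_a)-f_{b'}(a,M_a)\Big)\Big].$$

By (2.3), this does not depend on $b'$. Divide by $\delta^2$, let $\delta\to0$, and vary $J$. We find that $w(a,z)=z^2\partial_{zz}f_b(a,z)$ does not depend on $b>a$.

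So $w$ is a nonnegative solution of (C.7) on $(0,\infty)^2$. Widder's theorem, with $x=\log z+a/2$, gives

$$w(a,z)=\int z^se^{-s(s-1)a/2}\nu(ds).$$

The integral (4.1) then converges, and $z^2\partial_{zz}\tilde U^\nu=w$. Hence $f_b(a,\cdot)-\tilde U^\nu(a,\cdot)$ is affine. Letting $a\uparrow b$ gives

$$\tilde u_b(z)=\tilde U^\nu(b,z)+c_b+d_bz,$$

which is the stated form of $u_b$. Viability and (C.6) give $\nu\in\mathcal W$. ∎

### C.6 Proof of Corollary 4.2

Let $v_a$ be the optimal expected utility without the claim. By the assumptions, $y\mapsto\mathbb E[\tilde u_a(yM_a)]+x_0y$ is differentiable, strictly convex and superlinear, with a unique minimizer $y_a>0$. Weak duality gives $v_a<u_a(\infty)$, and the same bound holds with any bounded claim. So the concave indirect utilities are strictly increasing in wealth.

It follows that $p_a$ is the hedged valuation of the shortfall criterion $\sup\{r:\mathbb E[u_a(x_0+X-r)]\ge v_a\}$. Its penalty is

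$$\alpha_a(Z)=\inf_{y>0}h_Z(y),\qquad h_Z(y)=\frac{\mathbb E[\tilde u_a(yZ)]+x_0y-v_a}y.$$

Since $\alpha_a(M_a)=0$, the function $h_{M_a}$ vanishes at $y_a$. It is bounded away from zero outside any neighbourhood of $y_a$.

If the utilities have the stated form, then (2.3) follows from $\mathbb E[\tilde U^\nu(b,zM_b/M_a)]=\tilde U^\nu(a,z)$.

Conversely, assume (2.3). Let $\Lambda$ be as in (C.8). Obtain $\Lambda_\varepsilon$ by replacing $\zeta$ with a function of $B_b^\perp-B_a^\perp$ that takes the values $\pm1$ with probability $\varepsilon/2$ each, and $0$ otherwise. For $b'\ge b$, as $\varepsilon\to0$,

$$\frac1\varepsilon\alpha_{b'}(M_{b'}\Lambda_\varepsilon)=\inf_{y>0}\Big\{\frac{1-\varepsilon}\varepsilon h_{M_{b'}}(y)+h_{M_{b'}\Lambda}(y)\Big\}\to h_{M_{b'}\Lambda}(y_{b'}),$$

because $h_{M_{b'}\Lambda}$ is continuous and nonnegative. The limit is the normalized OCE penalty of $\Lambda$ for the utility $u_{b'}/y_{b'}$, and it does not depend on $b'$.

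The necessity argument in C.5 now gives $u_a/y_a=U^\nu(a,\cdot+d_a)+c_a$. Finally, $y=1$ minimizes $\mathbb E[\tilde U^\nu(a,yM_a)]+(d_a+x_0)y$. The expectation is differentiable in $y$ and does not depend on $a$. So $d_a$ is constant. ∎

### C.7 Proof of Theorem 4.3

Put

$$\Pi^\mu(P)=\inf_{D\in\mathcal M_a}\Big\{\mathbb E[DP]+\int\chi_s(D)\mu(ds)\Big\}.$$

This infimum and the one in (4.2) may be restricted to tilts. For a tilt, the minimizer in (B.1) is continuous in $s$. Interchanging two infima therefore gives

$$\Pi^\mu=\inf_c\Big\{F^{\nu_{\mu,c}}+\int\phi_{1-s}(c(s))\mu(ds)\Big\}.$$

The function $\Pi^\mu(P)-\gamma(\mu)$ is jointly concave in $(\mu,P)$, so its supremum over $\mu$ is concave in $P$. The conjugate of this supremum is $\beta_\gamma$ on $\mathcal M_a$ and $\infty$ elsewhere. Its closure is therefore $\Pi$. ∎

### C.8 Proof of Theorem 5.2

Write $P_T=\int_0^Tf(V_t)dt$, and let $p^*$ be the right side of (5.2). Put $G_t=B_{A_t}-A_t$. The density of $\mathbb P_s$ with respect to $\hat{\mathbb Q}$ on $\mathcal F_t$ is

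$$N^s_t=\exp\big((s-1)G_t-\tfrac12(s-1)^2A_t\big).$$

*Step 1: the Lagrangian formula.* Integrating (A.2) against $m_q$ gives

$$\int\Big(g+\frac k2q^2\Big)dm_q=\lambda(g,k)+\frac1{2k}\int(kq-\bar\rho y')^2dm_q.\tag{C.9}$$

So $\lambda(g,k)$ is the minimum of the left side over bounded $q$.

Let $p_1,p_2$ be the densities of $m_{q_1},m_{q_2}$, and let $0<w<1$. Then $p=wp_1+(1-w)p_2$ is the density of $m_q$ for

$$q=\frac{wp_1q_1+(1-w)p_2q_2}p.$$

Moreover, $\int q^2p$ is at most the corresponding convex combination. Thus (5.2) is a convex program in $(p,pq)$.

If $0<\kappa<\infty$, then $q=0$ is strictly feasible. Hence strictly feasible $q$ suffice in (5.2), and Lagrangian duality gives

$$p^*=\sup_{k>\tau}\lambda\big(f-\tfrac12(k-\tau)\kappa\theta^2,\,k\big).\tag{C.10}$$

The zero multiplier may be omitted because the constraint function is bounded below. If $\kappa=0$, then $p^*=\int f\,dm_0$, and (C.10) follows from (C.9) with $q=0$ and $k\to\infty$.

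If $\kappa=\infty$ and $\tau>0$, then $p^*=\lambda(f,\tau)$. If $\kappa=\infty$ and $\tau=0$, then $p^*=\inf f$, as the choices $q(v)=n\operatorname{sign}(v-v_0)$ show.

*Step 2: lower bound.* By Lemma 2.3(i) and approximation, we may restrict (4.2) to $\mathcal F_T$-measurable tilts. These have the form $\Lambda=\mathcal E(-\int q_tdW^2_t)_T$. Comparing with $\Lambda=1$, we may also assume

$$\int I_s(\Lambda)\,\nu(ds)\le2\|f\|_\infty T.$$

Let $d\mathbb Q=\Lambda\,d\hat{\mathbb Q}$ and $H=I_1(\Lambda)=\frac12\mathbb E^{\mathbb Q}\int_0^Tq_t^2dt$. The estimates below are uniform over these tilts.

Suppose that $\kappa<\infty$, and let $\varepsilon>0$. Some compact subinterval of $(1,1+\kappa+\varepsilon)$ has positive $\nu$-measure. It contains a point $s$ with $I_s(\Lambda)=O(T)$. By Jensen's inequality,

$$1+s(s-1)I_s(\Lambda)=\mathbb E^{\mathbb Q}[N^s_T\Lambda^{s-1}]\ge\exp\big((s-1)H-\tfrac12(s-1)^2\mathbb E^{\mathbb Q}A_T\big).$$

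Hence

$$H\le\tfrac12(\kappa+\varepsilon)\mathbb E^{\mathbb Q}A_T+O(\log T).\tag{C.11}$$

Dissipativity gives $\mathbb E^{\mathbb Q}V_T^2\le C(1+H)$. So, whenever $H=O(T)$, Itô's formula and (A.2) give

$$\mathbb E^{\mathbb Q}\int_0^Tg(V_t)dt+kH\ \ge\ \lambda(g,k)T+y(V_0)-\mathbb E^{\mathbb Q}y(V_T)=\lambda(g,k)T+O(\sqrt T).\tag{C.12}$$

Take $k>\tau$ and $g=f-\frac12(k-\tau)\kappa\theta^2$. Combining (C.11) and (C.12),

$$\mathbb E^{\mathbb Q}P_T+\int I_s(\Lambda)\,\nu(ds)\ \ge\ \mathbb E^{\mathbb Q}P_T+kH-(k-\tau)H\ \ge\ (\lambda(g,k)-C\varepsilon)T-o(T).$$

Here $C$ does not depend on $\varepsilon$. By (C.10), $\liminf F^\nu(P_T)/T\ge p^*$.

If $\kappa=\infty$ and $\tau>0$, then $H=O(T)$, and we use (C.12) with $g=f$ and $k=\tau$. If $\kappa=\infty$ and $\tau=0$, the bound $F^\nu(P_T)\ge T\inf f$ is immediate.

*Step 3: upper bound.* If $\kappa=0$, take the minimal martingale measure in (4.2) and use the ergodic theorem. Otherwise, fix a strictly feasible bounded $q$ and $\varepsilon\in(0,1)$. Put

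$$\Lambda_t=\mathcal E\Big(-\int1_{\{r\ge1\}}q(V_r)dW^2_r\Big)_t,\qquad\bar\Lambda_t=\varepsilon+(1-\varepsilon)\Lambda_t.$$

Let $\mathbb Q$ be the measure on path space with density $\Lambda_t$ relative to $\hat{\mathbb Q}$ up to each time $t$. For $t\ge1$, define the locally bounded process

$$R_t=\int_{\{s\ne1\}}N^s_t\,\bar\Lambda_t^{s-1}\,\nu(ds).$$

We claim that $R_t\to0$ $\mathbb Q$-a.s.

Consider first $s>1$. Only $s\ge1+\kappa$ contributes, so we may assume $\kappa<\infty$. Under $\mathbb Q$, almost surely,

$$\frac{G_t}t\to0,\qquad\frac{A_t}t\to\int\theta^2dm_q,\qquad\frac{\log\Lambda_t}t\to\frac12\int q^2dm_q.$$

By strict feasibility, there is $\delta>0$ such that eventually $G_t+\log\bar\Lambda_t\le\frac12(1-\delta)\kappa A_t$. The integrand is then at most $e^{-\delta(s-1)^2A_t/2}$. So this part of $R_t$ tends to zero by dominated convergence.

The part with $s<1$ is at most $w(A_t,G_t+\log\varepsilon)$, where

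$$w(a,x)=\int_{\{s<1\}}e^{(s-1)x-(s-1)^2a/2}\nu(ds).$$

This bound is a nonnegative $\mathbb Q$-local martingale for $t\ge1$, so it converges. By recurrence, $G_t+\log\varepsilon=0$ at arbitrarily large times. Since $w(a,0)\to0$ as $a\to\infty$, the limit is zero. This proves the claim.

Now let

$$\sigma=T\wedge\inf\Big\{t\ge1:\int_1^tR_r\,dr\ge\varepsilon T\Big\}.$$

By the claim, $\mathbb Q(\sigma<T)\to0$ as $T\to\infty$. Choose $b$ with $T_b\ge T$, and put $D=M_b\bar\Lambda_\sigma\in\mathcal M_b$.

The process $\bar\Lambda$ is a local martingale under each $\mathbb P_s$, and $d\langle\bar\Lambda\rangle\le\bar\Lambda\Lambda\,q(V)^2dt$. Itô's formula and Fatou's lemma give

$$I_s(D)\le\tfrac12\mathbb E_s\int_1^\sigma\bar\Lambda_t^{s-2}\,d\langle\bar\Lambda\rangle_t\le\tfrac12\mathbb E^{\mathbb Q}\int_1^\sigma N^s_t\,\bar\Lambda_t^{s-1}q(V_t)^2dt.$$

Integrating against $\nu$ and using the definition of $\sigma$,

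$$\int I_s(D)\,\nu(ds)\le\frac\tau2\,\mathbb E^{\mathbb Q}\int_0^Tq(V_t)^2dt+\tfrac12\|q\|_\infty^2\,\varepsilon T.$$

Moreover,

$$\mathbb E[DP_T]\le\mathbb E^{\mathbb Q}P_T+2\|f\|_\infty T\big(\varepsilon+\mathbb Q(\sigma<T)\big).$$

Add these two bounds and divide by $T$. Letting $T\to\infty$ and then $\varepsilon\to0$ gives

$$\limsup_{T\to\infty}\frac1TF^\nu(P_T)\le\int\Big(f+\frac\tau2q^2\Big)dm_q.$$

The infimum over strictly feasible $q$ is $p^*$. ∎
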